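\documentclass[12pt,letterpaper]{article}
\title{The worst-case efficiency of\\ two-stage differences in differences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\begin{document}
\maketitle

\begin{abstract}
The two-stage difference-in-differences estimator is efficient when errors are spherical, and consistent under sufficient conditions that limit the length of the panel. I compare its worst-case root mean squared error with the smallest that any estimator can achieve when each unit's error covariance ranges over a compact convex class. The setting is a balanced panel with staggered adoption, parallel trends, independent units, no covariates, an untreated first period and at least one never-treated unit. I show that the largest ratio of the two errors, over all such designs and all linear estimands, is at most nine times the largest ratio in a two-unit design. When only the error variances are bounded and the estimand has nonnegative weights, I find the minimax error exactly and show that the ratio is at most four. Both constants are sharp. The second result gives a necessary and sufficient condition for uniform consistency in that case, and the two-stage estimator is uniformly consistent whenever any estimator is. Under further moment and nondegeneracy conditions, the usual clustered confidence intervals are valid with no restriction on the number of periods or groups.
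\end{abstract}

\section{Introduction}

A common way to evaluate a treatment with staggered adoption is to fit unit and time effects to the untreated observations, subtract them from the treated outcomes, and average what remains. \citet{gardner2022} calls this two-stage differences in differences. His main result is that, under parallel trends, it is unbiased and consistent for the average effect on the treated, however that effect varies across groups and periods. He also derives its limiting distribution by GMM. The consistency proof either holds the numbers of groups and periods fixed, or lets each observation be an average over a growing sample. Many applications fit neither description, since they have about as many periods as units, groups with one or two members, and serially correlated errors \citep{bertrand2004}.

In this paper, I strengthen that result in three ways. I work throughout with a balanced panel of independent units and no covariates, in which no unit is treated in the first period and at least one is never treated. The adoption dates are otherwise arbitrary.

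First, I bound the estimator's worst-case root mean squared error by a multiple of the minimax error over all estimators, linear or not. For any compact convex class of error covariances, the smallest multiple that works for every design and linear estimand lies between $\kappa$ and $9\kappa$, where $\kappa$ measures the cost of averaging over pre-treatment periods in a design with two units (Theorem \ref{thm:main}). The constant 9 is sharp. We have $\kappa=1$ if the class is unchanged by relabeling periods, and $\kappa\le\sqrt3$ if it is defined by a convex nonincreasing bound on autocovariances. In these cases the same untuned estimator is minimax up to an absolute constant in every sample.

Second, for errors with bounded variances and arbitrary serial correlation, and estimands with nonnegative weights, I find the minimax error exactly and show that the sharp multiple is 4 (Theorem \ref{thm:four}). The two-stage estimator is then uniformly consistent if and only if the weight on each unit vanishes and the weight on periods with boundedly many untreated units vanishes. When this condition fails, no estimator is uniformly consistent (Corollary \ref{cor:cons}).

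Third, I show that the clustered GMM standard error gives valid, possibly conservative, confidence intervals however fast the numbers of periods and groups grow (Theorem \ref{thm:inf}). This requires fourth moments, a growing number of never-treated units, no dominant treated unit, and a variance that is not too small relative to its worst case.

The closest earlier work is by \citet{bjs2024}, who derive the same estimator by imputation \citep[see also][]{liu2024,wooldridge2025,gtty2024}. They prove that it is best linear unbiased under spherical errors. They also prove consistency and asymptotic normality under conditions on its implied weights, and give primitive conditions that let the number of periods grow slowly. Other papers change the estimator to suit the errors. \citet{harmon2024} finds the efficient estimator under random-walk errors. With a fixed number of periods, \citet{chen2025} attain the semiparametric efficiency bound, and \citet{chaudhuri2026} chooses the best GLS estimator within a working model. Those efficiency results concern precision at a given covariance, where the gains can be large. Mine concern the worst case over a class of covariances, and hold in finite samples.

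Section \ref{sec:motivation} describes the estimator and the benchmark. Section \ref{sec:main} states the results, Section \ref{sec:examples} gives examples, and Section \ref{sec:conclusion} concludes. The proofs are in Appendix A.

\section{Motivation}\label{sec:motivation}

\subsection{The two-stage estimator}

Units $i=1,\dots,N$ are observed in periods $t=1,\dots,T$, where $T\ge2$. Unit $i$ is untreated in its first $a_i$ periods and treated afterwards, so that $D_{it}=1(t>a_i)$. A \emph{design} is a nonrandom list
\[
T=a_1\ge a_2\ge\dots\ge a_N\ge1,
\]
and a group consists of the units with a given $a_i$. Let $n_t$ be the number of units untreated in period $t$. These are units $1,\dots,n_t$, so $n_t$ is nonincreasing and $n_{a_i}\ge i$. Under parallel trends and no anticipation,
\begin{equation}\label{eq:model}
Y_{it}=\lambda_i+\gamma_t+\beta_{it}D_{it}+\varepsilon_{it},
\end{equation}
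with unrestricted $\lambda_i$, $\gamma_t$ and $\beta_{it}$. A single subscript $i$ denotes the $T$-vector for unit $i$, as in $Y_i$ and $\varepsilon_i$. The $\varepsilon_i$ are independent with mean zero. Their covariance matrices $\Sigma_i$ may differ, and each belongs to a nonempty compact convex set $\cC$ of positive semidefinite matrices.

The estimand is $\theta=\sum_{i,t}w_{it}\beta_{it}$, for given weights that are zero when $D_{it}=0$. The first stage computes $\hat\lambda_i$ and $\hat\gamma_t$ by least squares on the untreated observations, and the second computes
\[
\hat\theta=\sum_{i,t}w_{it}(Y_{it}-\hat\lambda_i-\hat\gamma_t).
\]
Gardner's overall average has $w_{it}=D_{it}/N_1$, where $N_1$ is the number of treated observations. His fixed-duration averages and post-treatment event-study coefficients correspond to other nonnegative weights.\footnote{\citet{gardner2022} writes the first stage with group and period effects and notes that unit and time effects may be used instead. I use the second version. When $w_i$ is the same within each group, the minimax lower bounds below also hold in the smaller model where $\lambda_i$ and $\beta_{it}$ depend on $i$ only through its group (Lemma \ref{lem:minimax}).}

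\subsection{The problem with serial correlation}

For any estimator $\tilde\theta$, let $R(\tilde\theta)$ be the supremum of $[E(\tilde\theta-\theta)^2]^{1/2}$ over the parameters and error distributions just described. The benchmark is the minimax error $R^*=\inf_{\tilde\theta}R(\tilde\theta)$, where the competing estimators may depend on $\cC$.

Write $|x|$ for the Euclidean norm, $|x|_1=\sum_t|x_t|$, and
\[
\|x\|=\max_{\Sigma\in\cC}(x'\Sigma x)^{1/2}.
\]
Call $x$ a \emph{contrast} if its entries sum to zero. A linear estimator $\sum_iv_i'Y_i$ is unbiased exactly when its weights belong to
\[
\cU=\Big\{v:\ v_{it}=w_{it}\text{ for }t>a_i,\quad\text{each $v_i$ is a contrast},\quad\sum_iv_i=0\Big\},
\]
and its worst-case error is then $(\sum_i\|v_i\|^2)^{1/2}$. Lemma \ref{lem:minimax} shows that $R^*$ is the infimum of this quantity over $\cU$.

The two-stage weights $\hat v$ minimize $\sum_i|v_i|^2$ over $\cU$ \citep{bjs2024}, which can be a very different objective. Consider the class
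\[
\cC_\sigma=\{\Sigma\succeq0:\ \Sigma_{tt}\le\sigma^2\text{ for all }t\},\qquad\sigma>0,
\]
which leaves serial correlation unrestricted. Here $\|x\|=\sigma|x|_1$, the worst case being perfect correlation with the signs of $x$ \citep[as in][]{cocci2021}. Comparing the two norms gives only $R(\hat\theta)\le\sqrt T\,R^*$. The classical bounds on the inefficiency of least squares \citep{bloomfield1975} depend on the condition number of the covariance matrix, which is unbounded in this class. Neither argument rules out a long panel in which the two-stage estimator fails and another estimator succeeds.

\section{A minimax approach}\label{sec:main}

Let $Q_t$ be the $T\times T$ matrix that replaces the first $t$ entries of a vector by their mean and leaves the others alone. Let $\kappa=\kappa(\cC)$ be the smallest number, at least 1, such that
\[
\|Q_tx\|\le\kappa\|x\|\quad\text{for every $t$ and every contrast $x$.}
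\]
Let $\Lambda=\Lambda(\cC)$ be the smallest number, at least 1, such that $R(\hat\theta)\le\Lambda R^*$ for every $N$, every design and all weights $w$, of either sign. Each is set to $\infty$ if no such number exists.

\begin{theorem}\label{thm:main}
In the model of Section \ref{sec:motivation}:
\begin{enumerate}
\item[(a)] $\kappa\le\Lambda\le9\kappa$ for every $T$ and every compact convex class $\cC$.
\item[(b)] If $\cC$ contains a single matrix, so that the benchmark is GLS with a known common covariance, then $\Lambda=\kappa$.
\item[(c)] The constant 9 is sharp. For every $c<9$ there are a $T$ and a class $\cC$ with $\kappa=1$ and $\Lambda>c$.
\end{enumerate}
\end{theorem}

The lower bound comes from designs with one treated unit and one control, where the two-stage estimator simply weights the pre-treatment periods equally. The upper bound says that no pattern of staggered adoption makes this loss more than nine times worse.

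The reason is that the sets of untreated periods are nested. Using this fact, I show that the two-stage weights can be computed from any other unbiased weights $v$ by a linear map satisfying
\begin{equation}\label{eq:key}
\|\hat v_i\|\le\kappa\Big(\|v_i\|+2\sum_{j=1}^N\frac{\|v_j\|}{\max(i,j)}\Big).
\end{equation}
The adoption dates enter \eqref{eq:key} only through the ranking of the units. By Hardy's inequality, the matrix with entries $1/\max(i,j)$ has norm at most 4, whatever its size.

The next result evaluates $\kappa$ for some natural classes.

\begin{proposition}\label{prop:kappa}
\leavevmode
\begin{enumerate}
\item[(a)] If $\Pi\Sigma\Pi'\in\cC$ for every $\Sigma\in\cC$ and every permutation matrix $\Pi$, then $\kappa=1$.
\item[(b)] If $\cC=\{\Sigma\succeq0:|\Sigma_{st}|\le\rho(|s-t|)\text{ for all }s,t\}$, where $\rho$ is nonnegative, nonincreasing and convex on $\{0,\dots,T-1\}$, then $\kappa\le\sqrt3$.
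\item[(c)] If $\cC$ contains only the random-walk covariance $\Sigma_{st}=\min(s,t)$, then $\kappa\ge\sqrt{T/3}$.
\end{enumerate}
\end{proposition}

Part (a) covers bounds on the variances, on the average variance, on the largest eigenvalue, and any combination of these. Part (b) covers geometric decay at any rate, as well as long memory. The two-stage estimator is therefore within a factor of $9\sqrt3$ of minimax for all of these classes at once. Part (c) shows that no such constant exists when the errors are known to follow a random walk, the case studied by \citet{harmon2024}.

\subsection{Average treatment effects}

Now let $\cC=\cC_\sigma$, and let the $w_{it}$ be nonnegative and sum to one. Define
\[
\omega_i=\sum_tw_{it},\qquad f_k=\sum_{t:\,n_t=k}\ \sum_iw_{it},\qquad F_k=f_1+\dots+f_k.
\]
Thus $\omega_i$ is the weight that the estimand places on unit $i$, and $F_k$ is the weight it places on periods with at most $k$ untreated units. Let
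\[
\cZ=\{z\in\mathbb R^N:\ z_k\ge\omega_k\ \text{ and }\ z_1+\dots+z_k\ge F_k\ \text{ for }k=1,\dots,N\}.
\]

\begin{theorem}\label{thm:four}
Suppose that $\cC=\cC_\sigma$ and that the weights are nonnegative and sum to one. For every design:
\begin{enumerate}
\item[(a)] $R^*=2\sigma\min_{z\in\cZ}|z|$.
\item[(b)] $R(\hat\theta)\le4R^*$.
\end{enumerate}
No constant smaller than 4 is valid in (b) for all such designs and weights, even if the weights must be the same within each group.
\end{theorem}

In part (a), $z_k$ is half the total absolute weight that an estimator gives to unit $k$. It must cover that unit's own share of the estimand. In addition, the $k$ latest adopters must together supply the comparisons for all periods in which no other unit is untreated.

\subsection{Consistency}

The size of the minimax error can be read from the index
\[
h=\sum_i\omega_i^2+\sum_{j,k}\frac{f_jf_k}{\max(j,k)}.
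\]
Draw two treated observations independently with probabilities $w_{it}$. The first term of $h$ is the probability that they come from the same unit. The second is the expected reciprocal of the number of untreated units at the earlier of their two dates.

Along a sequence of designs and weights, call $\tilde\theta$ \emph{uniformly consistent} if the supremum of $\Pr(|\tilde\theta-\theta|>\delta)$ over the model tends to zero for each $\delta>0$.

\begin{corollary}\label{cor:cons}
Under the assumptions of Theorem \ref{thm:four},
\[
\tfrac45\,\sigma^2h\le(R^*)^2\le R(\hat\theta)^2\le20\,\sigma^2h.
\]
Along any sequence of such designs and weights, with $\sigma$ fixed, the following are equivalent:
\begin{enumerate}
\item[(i)] some estimator is uniformly consistent;
\item[(ii)] the two-stage estimator is uniformly consistent;
\item[(iii)] $\max_i\omega_i\to0$, and $F_k\to0$ for every fixed $k$.
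\end{enumerate}
\end{corollary}

The high-level sufficient condition of \citet{bjs2024} is $\sum_i|\hat v_i|_1^2\to0$. In the present setting, the corollary shows that their condition is equivalent to (iii), and that it is necessary for the uniform consistency of any estimator.

For the overall average, $h\le T/N_1+1/n_T$. The estimator is thus root-$N$ consistent for any $T$, provided that the share of treated observations and the share of never-treated units are bounded away from zero. For an event-study coefficient that averages over $m$ units, $h\le1/m+1/n_T$ at every duration.

\subsection{Inference}

Return to a general class $\cC$, and let $V=\operatorname{Var}(\hat\theta)$. Define
\[
\hat V=\sum_i\Big[\sum_t\hat v_{it}(Y_{it}-\hat\lambda_i-\hat\gamma_t-\hat\theta D_{it})\Big]^2,
\qquad
B=\sum_i\Big[\sum_tw_{it}(\beta_{it}-\theta)\Big]^2.
\]
For the overall average, $\hat V$ is Gardner's GMM variance estimator, clustered by unit \citep[see also][]{butts2022}. Let $u_t$ be the vector whose first $t$ entries equal $1/t$ and whose other entries are zero, and put
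\[
o_i=w_i-\omega_iu_{a_i}.
\]
This contrast compares unit $i$'s treated outcomes with its own pre-treatment mean.

\begin{theorem}\label{thm:inf}
Consider any sequence of designs, classes and distributions from the model of Section \ref{sec:motivation}, with $\kappa<\infty$, $V>0$, and nonnegative weights that sum to one. Write $R=R(\hat\theta)$. Suppose that $E(x'\varepsilon_i)^4\le C\|x\|^4$ for a fixed $C$ and all units $i$ and contrasts $x$, that $\max_i\omega_i\to0$, and that
\begin{equation}\label{eq:cond}
\frac{R^4}{V^2}\Big(\frac{\kappa^2}{n_T}+\frac{\max_i\|o_i\|^2}{R^2}\Big)\to0.
\end{equation}
Then $(\hat\theta-\theta)/\sqrt V\xrightarrow{d}N(0,1)$ and $\hat V/(V+B)\xrightarrow{p}1$. Normal confidence intervals based on $\hat V$ therefore have asymptotic coverage at least equal to their nominal level, with equality if $B/V\to0$.
\end{theorem}

The term $B$ appears because the design and the treatment effects are held fixed. It is the same conservative term found by \citet{bjs2024} and, for fixed $T$, by \citet{chaudhuri2026}. What the theorem adds is that its conditions do not limit the growth of $T$ or require any treated group to be large.

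Two cases illustrate this for the overall average. First, suppose that the $E\varepsilon_{it}^4$ are bounded, and that the shares of treated observations and never-treated units are bounded away from zero. With $\cC=\cC_\sigma$, Minkowski's inequality gives the moment condition, while $R^2=O(1/N)$ and $\|o_i\|=2\sigma\omega_i=O(1/N)$. Condition \eqref{eq:cond} then holds whenever $N^{3/2}V\to\infty$.

Second, suppose that the eigenvalues of the $\Sigma_i$ lie in a fixed interval $[c_1,c_2]$ with $c_1>0$, and that the moment condition holds for $\cC=\{\Sigma:0\preceq\Sigma\preceq c_2I\}$. Then $\kappa=1$, $R^2/V\le c_2/c_1$, $R^2\ge c_2/N_1$ and $\|o_i\|^2=c_2T(T-a_i)/(a_iN_1^2)$. It now suffices that $n_T\to\infty$, $N_1/T\to\infty$, and $a_N/T$ is bounded away from zero.

\section{Examples}\label{sec:examples}

\emph{One adoption per period.} Let $T=N$ and $a_i=N+1-i$, and consider the overall average under $\cC_\sigma$. Every group has one member, including the never-treated group. Since $\omega_i\le2/N$ and $f_k\le2/N$, Hardy's inequality gives $h\le|\omega|^2+4|f|^2\le10/N$. Also $h\ge|\omega|^2\ge1/N$. The two-stage estimator converges at the optimal rate $N^{-1/2}$ under arbitrary serial correlation.

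\medskip
\emph{A single base period.} Theorem \ref{thm:main}(a) does not extend to estimators that difference against the last pre-treatment period, such as that of \citet{callaway2021}. Take two units, an even $T$, $a_2=T/2$ and $\cC=\{I\}$, so that $\kappa=1$. For the overall average, such an estimator has variance $2+4/T$, while $(R^*)^2=8/T$.

\medskip
\emph{Treatment that is not staggered.} Let $T=2m$. One unit is never treated. For $j=1,\dots,m$, one further unit is untreated only in periods $j$ and $m+j$. A final set of $m$ units is untreated exactly in periods $1,\dots,m$, and $\theta$ is the average effect over this last set's treated observations.

The unbiased weights that are symmetric in $j$ and in the last $m$ units form a one-parameter family. Their absolute values are $1/m^2$ on the last $m$ units' observations, $|\alpha|/m$ on the never-treated unit's observations, and $|1-\alpha|/m$ on the other untreated observations. The two-stage weights are the unique unbiased weights of least Euclidean norm, so they belong to this family and have $\alpha=1/2$. Under $\cC_\sigma$, this gives $R(\hat\theta)\ge\sigma$, while $\alpha=0$ gives $R^*\le\sigma\sqrt{8/m}$. Without staggered adoption, the two-stage estimator can be inconsistent even though a consistent estimator exists.

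\section{Conclusion}\label{sec:conclusion}

The two-stage estimator ignores serial correlation. In balanced staggered designs with independent units, this raises its worst-case error by at most an absolute constant for the covariance classes in Proposition \ref{prop:kappa}(a) and (b). With bounded variances and nonnegative weights, the sharp constant is four, and the estimator is uniformly consistent whenever uniform consistency is possible.

The constants are sharp over all designs and all of the estimands considered. I have not determined the best constant for the equally weighted average alone, and the results do not cover covariates or general unbalanced panels.

\section*{Appendix A: Proofs}

\subsection*{Preliminaries}

I use two published results. The minimax theorem of \citet{sion1958} implies that $\inf_x\sup_y\phi(x,y)=\sup_y\inf_x\phi(x,y)$ when $x$ and $y$ range over convex subsets of Euclidean spaces, one of them compact, and $\phi$ is continuous, convex in $x$ and concave in $y$. Hardy's inequality \citep[Theorem 326]{hardy1952} states that the averaging operator $(Hx)_k=(x_1+\dots+x_k)/k$ has norm at most 2 on square-summable sequences.

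The operator $M=HH'$ has entries $1/\max(i,j)$ and norm at most 4. Comparing entries gives the identity of \citet{brown1965},
\[
(I-H)(I-H')=I-\operatorname{diag}(1,\tfrac12,\tfrac13,\dots),
\]
so $I-H$ and $I-H'$ have norm at most 1. Whenever these operators act on finite vectors, the vectors are extended by zeros.

The first lemma is a standard least-favorable-covariance argument \citep[cf.][]{verdu1984}.

\begin{lemma}\label{lem:minimax}
$(R^*)^2=\inf_{v\in\cU}\sum_i\|v_i\|^2$. For every estimator and every $\delta>0$, the supremum of $\Pr(|\tilde\theta-\theta|>\delta)$ over the model is at least $\Pr(R^*|Z|>\delta)$, where $Z\sim N(0,1)$. If $w_i$ is the same within each group, both statements remain true when $\lambda_i$ and $\beta_{it}$ depend on $i$ only through its group.
\end{lemma}

\begin{proof}
Stack \eqref{eq:model} as $Y=X\mu+\varepsilon$, with $\theta=c'\mu$. Then $\cU=\{v:X'v=c\}$, which is nonempty by Lemma \ref{lem:rep} below. Linear unbiased estimators give the upper bound on $R^*$.

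Fix $\Omega=\operatorname{diag}(\Sigma_1,\dots,\Sigma_N)$ with each $\Sigma_i\in\cC$, and let $s(\Omega)^2=\inf_{v\in\cU}v'\Omega v$. Draw $\varepsilon\sim N(0,\Omega)$ and $\mu\sim N(0,\tau I)$ independently. Then $\theta-E(\theta|Y)$ is normal, independent of $Y$, and has variance
\[
s_\tau^2=\min_v\{v'\Omega v+\tau|X'v-c|^2\}\le s(\Omega)^2.
\]
Averaged over $\mu$, every estimator therefore has mean squared error at least $s_\tau^2$, and errs by more than $\delta$ with probability at least $\Pr(s_\tau|Z|>\delta)$. A minimizer $v_\tau$ satisfies $|X'v_\tau-c|\le s(\Omega)/\sqrt\tau$, so its distance from $\cU$ is $O(\tau^{-1/2})$. Hence $s(\Omega)\le s_\tau+O(\tau^{-1/2})$, and $s_\tau\to s(\Omega)$ as $\tau\to\infty$. By Sion's theorem, $\sup_\Omega s(\Omega)^2=\inf_{v\in\cU}\sum_i\|v_i\|^2$. This proves the first two statements.

In the model with group-level parameters, the same argument applies with a larger set of unbiased weights. Averaging the $v_i$ within groups maps that set into $\cU$ and, by convexity, does not increase $\sum_i\|v_i\|^2$. The infimum is therefore unchanged.
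\end{proof}

\subsection*{The two-stage weights}

The $Q_t$ are orthogonal projections with $Q_1=I$ and $Q_sQ_t=Q_{\max(s,t)}$. Hence $P_t=Q_{t-1}-Q_t$, for $t=2,\dots,T$, are mutually orthogonal projections of rank one, onto the Helmert contrasts. Put
\[
K_b=\sum_{t=2}^b\frac{P_t}{n_t},\qquad K_1=0.
\]
Let $q_1=1/n_2$ and $q_s=1/n_{s+1}-1/n_s$ for $2\le s<T$. Then
\begin{equation}\label{eq:K}
K_b=\sum_{s<b}q_s(Q_s-Q_b),\qquad q_s\ge0,\qquad\sum_{s<b}q_s=\frac1{n_b}\quad(b\ge2).
\end{equation}
It follows that, if $\kappa<\infty$,
\begin{equation}\label{eq:Kbound}
\|K_bx\|\le2\kappa\|x\|/n_b\quad\text{for every contrast }x.
\end{equation}

In the next lemma, $o_i=w_i-\omega_iu_{a_i}$ with $\omega_i=\sum_tw_{it}$, and the weights may have either sign. Formula \eqref{eq:closed} is closely related to the sequential representation of \citet{arkhangelsky2024}. Formula \eqref{eq:rep} is what permits a comparison with other estimators.

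\begin{lemma}\label{lem:rep}
Up to a constant vector, $\hat\gamma-\gamma=\sum_jK_{a_j}\varepsilon_j$. Moreover, $\hat\theta=\sum_i\hat v_i'Y_i$, where $\hat v\in\cU$ and
\begin{equation}\label{eq:closed}
\hat v_i=o_i-K_{a_i}\sum_jo_j.
\end{equation}
For every $v\in\cU$, we have $Q_{a_i}v_i=o_i$ and
\begin{equation}\label{eq:rep}
\hat v_i=Q_{a_i}v_i+\sum_jK_{\min(a_i,a_j)}v_j.
\end{equation}
\end{lemma}

\begin{proof}
Given $\hat\gamma$, the first stage sets $\hat\lambda_i=u_{a_i}'(Y_i-\hat\gamma)$. Thus $\hat\gamma$ minimizes $\sum_i|(I-Q_{a_i})(Y_i-\hat\gamma)|^2$. Since $I-Q_a=\sum_{t=2}^aP_t$, the normal equations are
\[
\sum_{t=2}^Tn_tP_t\,\hat\gamma=\sum_j(I-Q_{a_j})Y_j.
\]
Their solution, up to a constant vector, is $\hat\gamma=\sum_jK_{a_j}Y_j$. The matrix $K_a$ annihilates constant vectors and vectors supported on $\{t>a\}$, and $\sum_jK_{a_j}=I-Q_T$. This gives the first claim. Substituting into $\hat\theta=\sum_io_i'(Y_i-\hat\gamma)$ gives \eqref{eq:closed}. The same facts, together with the symmetry of $K_a$, show that $\hat v\in\cU$.

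If $v\in\cU$, then $v_j$ agrees with $w_j$ after period $a_j$ and its first $a_j$ entries sum to $-\omega_j$. Hence $Q_{a_j}v_j=o_j$. Because $\sum_jv_j=0$, we have $-\sum_jo_j=\sum_j(I-Q_{a_j})v_j$. Insert this in \eqref{eq:closed} and use $K_a(I-Q_b)=K_{\min(a,b)}$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}

\emph{Part (a).} Suppose that $\kappa<\infty$, and let $v\in\cU$. Since $n_{\min(a_i,a_j)}\ge\max(i,j)$, \eqref{eq:Kbound} and \eqref{eq:rep} give \eqref{eq:key}. With $z_i=\|v_i\|$, it follows that
\[
R(\hat\theta)\le\kappa|z+2Mz|\le9\kappa|z|.
\]
Taking the infimum over $v$ and applying Lemma \ref{lem:minimax} gives $\Lambda\le9\kappa$.

Conversely, suppose that $\Lambda<\infty$, and fix a contrast $x$ and a period $t<T$. Take $N=2$, $a_2=t$, and $w_{2s}=x_s$ for $s>t$. Then $(-x,x)\in\cU$ and $o_2=Q_tx$. Since $n_s=1$ for $s>t$, \eqref{eq:closed} gives $\hat v=(-Q_tx,Q_tx)$. Hence
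\[
\sqrt2\,\|Q_tx\|=R(\hat\theta)\le\Lambda R^*\le\Lambda\sqrt2\,\|x\|.
\]
As $Q_Tx=0$, this proves $\kappa\le\Lambda$.

\medskip
\emph{Part (b).} We may assume that $\kappa<\infty$. For $v\in\cU$ and $k\ge2$, put
\[
d_k(v)=v_k-\frac1{k-1}\sum_{j<k}v_j=v_k+\frac1{k-1}\sum_{l\ge k}v_l.
\]
When $\cC$ is a single matrix, $\|\cdot\|^2$ is a quadratic form, so Helmert's decomposition of a sum of squares gives $\sum_i\|v_i\|^2=\sum_{k\ge2}\frac{k-1}k\|d_k(v)\|^2$.

For $l\ge k$ we have $Q_{a_k}v_l=Q_{a_k}o_l$, so $Q_{a_k}d_k(v)$ is the same for all $v\in\cU$. For $j<k$, the vector
\[
\hat v_k-\hat v_j=o_k-o_j+(K_{a_j}-K_{a_k})\sum_lo_l
\]
is left unchanged by $Q_{a_k}$. Therefore $d_k(\hat v)=Q_{a_k}d_k(\hat v)=Q_{a_k}d_k(v)$, and $\|d_k(\hat v)\|\le\kappa\|d_k(v)\|$. Summing squares gives $\Lambda\le\kappa$.

\medskip
\emph{Part (c).} Fix integers $m\ge2$ and $L\ge1$. Let $a_k=1+(m+1-k)m^2$ for $k\le m$, so that $T=m^3+1$, and add $L$ units with $a_i=1$. For $k\le m$, the block $J_k=\{t:a_{k+1}<t\le a_k\}$ has $m^2$ periods, each with $n_t=k$.

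For $i,j\in\{2,\dots,m\}$ choose periods $s_{ij}\in J_1$ and, when $i\ne j$, periods $r_{ij}\in J_{\max(i,j)}$, all distinct. Note that $r_{ij}<s_{ij}$. Let $\eta_t$ be a unit vector spanning the range of $P_t$, and define
\[
x_j=\eta_{s_{jj}}+\sum_{i\ne j}(2\eta_{r_{ij}}-\eta_{s_{ij}}),\qquad
\phi_i=\eta_{s_{ii}}+\sum_{j\ne i}(\eta_{r_{ij}}+\eta_{s_{ij}}).
\]
Let $\cC$ be the convex hull of the matrices $Q_t\phi_i\phi_i'Q_t$. Then $\|x\|=\max_{i,t}|\phi_i'Q_tx|$, and $\kappa=1$ because $Q_tQ_s=Q_{\max(s,t)}$. Since $Q_t\eta_r=1(r>t)\eta_r$,
\[
\phi_j'Q_tx_j=1(s_{jj}>t),\qquad
\phi_i'Q_tx_j=2\cdot1(r_{ij}>t)-1(s_{ij}>t)\quad(i\ne j).
\]
These numbers lie in $\{-1,0,1\}$, so $\|x_j\|\le1$.

Set $z_j=j^{-1/2}$ and $v_j=z_jx_j$ for $2\le j\le m$. Set $v_1=0$, and give each added unit the weights $-L^{-1}\sum_{j=2}^mv_j$. Define $w$ to equal $v$ on the treated observations. Then $v\in\cU$, so $(R^*)^2\le|z|^2+O(1/L)$ for fixed $m$. Since $K_b\eta_r=1(r\le b)\eta_r/n_r$ and $K_1=0$, \eqref{eq:rep} gives
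\[
\|\hat v_i\|\ge\phi_i'\hat v_i=z_i+2\sum_{j\ne i}\frac{z_j}{\max(i,j)},\qquad2\le i\le m.
\]
Now $|z|^2=\log m+O(1)$ and
\begin{equation}\label{eq:log}
\sum_{i\ne j}\frac{z_iz_j}{\max(i,j)}=2\sum_{i=2}^mi^{-3/2}\big(2\sqrt i+O(1)\big)=4\log m+O(1).
\end{equation}
By the Cauchy--Schwarz inequality, $|z|R(\hat\theta)\ge\sum_iz_i\|\hat v_i\|\ge9\log m+O(1)$. The class $\cC$ does not depend on $L$, so letting $L\to\infty$ gives $\Lambda\ge9-O(1/\log m)$. \qed

\subsection*{Proof of Proposition \ref{prop:kappa}}

\emph{Part (a).} The seminorm $\|\cdot\|$ is invariant under permutations, and $Q_t$ is the average of the matrices that permute the first $t$ entries.

\medskip
\emph{Part (b).} On $\{0,\dots,T-1\}$ we can write
\[
\rho(k)=\rho(T-1)+\sum_{m=1}^{T-1}c_m(m-k)_+,\qquad c_m\ge0,
\]
because the differences $\rho(k)-\rho(k+1)$ are nonnegative and nonincreasing. Call the sum of $x_s$ over $m$ consecutive integers a window sum, taking $x_s=0$ outside $\{1,\dots,T\}$. The form $G_m(x)=\sum_{s,t}(m-|s-t|)_+x_sx_t$ is the sum of the squares of all window sums. Hence the matrix $(\rho(|s-t|))$ is positive semidefinite. It belongs to $\cC$, as does every matrix obtained from it by changing the signs of matching rows and columns. It follows that
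\[
\|x\|^2=\sum_{s,t}\rho(|s-t|)|x_s||x_t|.
\]
This is nondecreasing in each $|x_s|$, and $Q_t$ has nonnegative entries. It therefore suffices to prove $\|Q_tx\|\le\sqrt3\|x\|$ for $x\ge0$.

Write $x=y+\tilde y$, where $y$ is supported on $\{1,\dots,t\}$ and $\tilde y$ on the later periods. Let $S=|y|_1$, so that $Q_tx=Su_t+\tilde y$. The window sums of $Su_t$ total $mS$, and each is at most $S\min(m,t)/t$. The window sums of $y$ also total $mS$, and fewer than $t+m$ of them are nonzero. Thus
\[
G_m(Su_t)\le\frac{mS^2\min(m,t)}t\le\frac{2m^2S^2}{t+m}\le2G_m(y).
\]
The constant part of $\rho$ contributes $\rho(T-1)S^2$ for both vectors, so $\|Su_t\|^2\le2\|y\|^2$. Finally,
\[
\|Q_tx\|\le\sqrt2\|y\|+\|\tilde y\|\le\sqrt3\,(\|y\|^2+\|\tilde y\|^2)^{1/2}\le\sqrt3\|x\|.
\]

\medskip
\emph{Part (c).} Let $e_t$ be the $t$th coordinate vector and take $x=e_T-e_{T-1}$. Then $\|x\|=1$, while
\[
\|Q_{T-1}x\|^2=\|e_T-u_{T-1}\|^2=\sum_{s=1}^{T-1}\frac{s^2}{(T-1)^2}=\frac{T(2T-1)}{6(T-1)}\ge\frac T3.
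\]
This completes the proof. \qed

\subsection*{Proof of Theorem \ref{thm:four}}

The triangle inequality would give the constant 5. The sharp constant requires the following refinement of the bound $|Mz|\le4|z|$.

\begin{lemma}\label{lem:hardy}
If $z$ is square summable and $0\le\omega_k\le z_k$ for all $k$, then $|Mz+(I-H)\omega|\le4|z|$.
\end{lemma}

\begin{proof}
Let $y=H'z$, $g=Hy=Mz$ and $p=H'g-g=(H'H-H)y$. We have $p\ge0$, because $y\ge0$ and
\[
(H'H)_{ij}=\sum_{k\ge\max(i,j)}k^{-2}\ge\frac1{\max(i,j)}\ge H_{ij}.
\]
By convexity in $\omega_k$, it follows that $\omega_k^2-2p_k\omega_k\le\max(0,z_k^2-2p_kz_k)\le(z_k-p_k/4)^2$. Since $I-H$ has norm at most 1,
\begin{equation}\label{eq:step}
|g+(I-H)\omega|^2\le|g|^2-2p'\omega+|\omega|^2\le|g|^2+\tfrac1{16}|4z-p|^2.
\end{equation}

Put $\Delta_1=16|z|^2-4|y|^2$ and $\Delta_2=4|y|^2-|g|^2$. For $A=H$ or $H'$ and any $x$, the parallelogram law gives
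\[
|Ax|^2+|2x-Ax|^2=2|x|^2+2|x-Ax|^2\le4|x|^2.
\]
Hence $|4z-2y|^2\le\Delta_1$ and $|2y-g|^2\le\Delta_2$. Also $0\preceq4I-H'H\preceq4I$, so
\[
|4y-H'g|^2=|(4I-H'H)y|^2\le4y'(4I-H'H)y=4\Delta_2.
\]
Because $4z-p=(4z-2y)-(2y-g)+(4y-H'g)$,
\[
|4z-p|^2\le(\sqrt{\Delta_1}+3\sqrt{\Delta_2})^2\le10(\Delta_1+\Delta_2).
\]
The right side of \eqref{eq:step} is therefore at most $|g|^2+\Delta_1+\Delta_2=16|z|^2$.
\end{proof}

\emph{Part (a).} Let $W_t=\sum_iw_{it}$. Given $v\in\cU$, put $z_i=|v_i|_1/2$. This is both the sum of the positive parts and the sum of the negative parts of the entries of $v_i$. The positive parts include $w_i$, so $z_i\ge\omega_i$. In each period, $\sum_{i\le n_t}v_{it}=-W_t$. Summing over the periods with $n_t\le k$ shows that the negative parts of $v_1,\dots,v_k$ total at least $F_k$. Thus $z\in\cZ$, and Lemma \ref{lem:minimax} gives $R^*\ge2\sigma\min_{z\in\cZ}|z|$.

Conversely, let $z\in\cZ$. For $t=T,T-1,\dots,1$ in turn, divide $W_t$ into amounts $x_{it}\ge0$ among units $i\le n_t$, keeping each unit's running total at or below $z_i$. This is possible because
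\[
\sum_{s\ge t}W_s\le F_{n_t}\le\sum_{i\le n_t}z_i.
\]
Set $x_{it}=0$ for $i>n_t$, and define $v_i=w_i-x_i+(|x_i|_1-\omega_i)e_1$. Every unit is untreated in period 1 and $\sum_i|x_i|_1=\sum_i\omega_i$, so $v\in\cU$. Moreover, $|v_i|_1\le2\max(\omega_i,|x_i|_1)\le2z_i$. Hence $R^*\le2\sigma|z|$.

\medskip
\emph{Part (b).} By \eqref{eq:closed},
\[
\hat v_k=o_k-\sum_i\sum_{t>a_i}w_{it}K_{a_k}(e_t-u_{a_i}).
\]
The terms with $i\le k$ vanish, because $e_t-u_{a_i}$ is then constant on the first $a_k$ periods. For the other terms, let $a\le b$ and $a<t$. Since $P_r(e_t-u_a)=0$ for $r>t$, we may replace $K_b$ by $K_{\min(b,t)}$, and \eqref{eq:K} gives
\begin{equation}\label{eq:cell}
K_b(e_t-u_a)=\sum_{s<\min(b,t)}q_s\big(\pi-u_{\max(s,a)}\big),\qquad
\pi=\begin{cases}e_t&\text{if }t\le b,\\u_b&\text{if }t>b.\end{cases}
\end{equation}
Each vector in parentheses is a difference of probability vectors, so $|K_b(e_t-u_a)|_1\le2/\max(n_b,n_t)$. Using $|o_k|_1=2\omega_k$ and $n_{a_k}\ge k$,
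\begin{equation}\label{eq:load}
\tfrac12|\hat v_k|_1\le\omega_k+\sum_{i>k}\sum_t\frac{w_{it}}{\max(k,n_t)}=\big(Mf+(I-H)\omega\big)_k.
\end{equation}
For the equality, note that the sum over all $i$ is $(Mf)_k$. The terms with $i\le k$ contribute $(H\omega)_k$, because $w_{it}>0$ implies $n_t<i$.

Let $z\in\cZ$. The partial sums of $z-f$ are nonnegative, and $1/\max(k,j)$ is positive and nonincreasing in $j$. Summation by parts therefore gives
\begin{equation}\label{eq:dom}
(Mf)_k\le(Mz)_k\quad\text{for all }k.
\end{equation}
By \eqref{eq:load}, \eqref{eq:dom} and Lemma \ref{lem:hardy}, $R(\hat\theta)\le8\sigma|z|$. Minimizing over $\cZ$ and using part (a) gives $R(\hat\theta)\le4R^*$.

\medskip
\emph{Sharpness.} Fix integers $m\ge2$ and $L>m+1$. Let $a_k=L^{m+1-k}$ for $k\le m$, and add $L$ units with $a_i=1$. Take $f_1,\dots,f_m$ proportional to $k^{-1/2}$ and summing to one. Give each added unit the weight $f_k/L$ in period $a_k$, and set all other weights to zero. Since $n_{a_k}=k$, this agrees with the definition of $f_k$. The vector $(f_1,\dots,f_m,1/L,\dots,1/L)$ belongs to $\cZ$, so $R^*\le2\sigma(|f|^2+1/L)^{1/2}$.

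For $k\le m$ we have $-\hat v_k=\sum_jf_jK_{a_k}(e_{a_j}-u_1)$. Apply \eqref{eq:cell} to each term, and sum the entries over
\[
A_k=\{t:a_{k+1}<t\le a_k\}\cup\{a_l:k<l\le m\}.
\]
The vector $\pi$ is either $e_{a_j}$ with $j\ge k$, or $u_{a_k}$. In both cases it has mass at least $1-1/L$ on $A_k$. If $s<a_k$ and $q_s\ne0$, then $s=1$ or $s=a_l$ with $k<l\le m$. In both cases $u_s$ has mass at most $m/L$ on $A_k$. The $q_s$ in the $j$th term sum to $1/\max(j,k)$. Since $\hat v_k$ is a contrast,
\[
\tfrac12|\hat v_k|_1\ge-\sum_{t\in A_k}\hat v_{kt}\ge\Big(1-\frac{m+1}L\Big)(Mf)_k.
\]
By the Cauchy--Schwarz inequality, $\liminf_{L\to\infty}R(\hat\theta)/R^*\ge f'Mf/|f|^2$. The calculation in \eqref{eq:log} shows that this tends to 4 as $m\to\infty$. \qed

\subsection*{Proof of Corollary \ref{cor:cons}}

We have $h=|\omega|^2+f'Mf=|\omega|^2+|H'f|^2$. For $z\in\cZ$, applying \eqref{eq:dom} twice gives $f'Mf\le f'Mz\le z'Mz\le4|z|^2$. Thus $h\le5|z|^2$, and Theorem \ref{thm:four}(a) gives the lower bound. The upper bound follows from \eqref{eq:load}:
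\[
R(\hat\theta)\le2\sigma\,(2|H'f|+|\omega|)\le2\sigma\sqrt{5h}.
\]

Next, $\max_i\omega_i^2\le|\omega|^2\le\max_i\omega_i$, and $F_k^2/k\le f'Mf\le F_k^2+1/k$ for every $k$. Hence (iii) is equivalent to $h\to0$. The upper bound shows that (iii) implies (ii), which implies (i). If (i) holds, the probability bound in Lemma \ref{lem:minimax} forces $R^*\to0$, and so $h\to0$. \qed

\subsection*{Proof of Theorem \ref{thm:inf}}

Let $\psi$ denote the factor in parentheses in \eqref{eq:cond}, so that $\psi R^4=o(V^2)$. Since $V\le R^2$, also $\psi R^2=o(V)$. Because $n_{a_j}\ge\max(j,n_T)$,
\begin{equation}\label{eq:sum}
\sum_jn_{a_j}^{-2}\le2/n_T.
\end{equation}
Apply \eqref{eq:rep} with $v=\hat v$. Together with \eqref{eq:Kbound}, \eqref{eq:sum} and the Cauchy--Schwarz inequality, it gives
\[
\|\hat v_i\|\le\|o_i\|+2\kappa\sum_j\frac{\|\hat v_j\|}{n_{a_j}}\le\|o_i\|+2\kappa R\sqrt{2/n_T}.
\]
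Hence $\max_i\|\hat v_i\|^2\le16\psi R^2$.

\emph{Normality.} The variables $\xi_i=\hat v_i'\varepsilon_i$ are independent, have mean zero and sum to $\hat\theta-\theta$. They satisfy
\[
\sum_iE\xi_i^4\le C\sum_i\|\hat v_i\|^4\le16C\psi R^4=o(V^2).
\]
Lyapunov's theorem gives the normal limit. The same bound shows that $\sum_i\xi_i^2/V\xrightarrow{p}1$ and that $\max_iE\xi_i^2=o(V)$.

\emph{The variance estimator.} Let $b_i=\sum_tw_{it}(\beta_{it}-\theta)$. The sum $\sum_ib_i\xi_i$ has variance at most $B\max_iE\xi_i^2=o((V+B)^2)$. Therefore $\sum_i(\xi_i+b_i)^2/(V+B)\xrightarrow{p}1$.

Because $\hat v_i$ is a contrast, the unit effects cancel from $\hat V$. By Lemma \ref{lem:rep},
\[
\hat V=\sum_i(\xi_i+b_i-\zeta_i)^2,\qquad
\zeta_i=\sum_j(K_{a_j}\hat v_i)'\varepsilon_j+\omega_i(\hat\theta-\theta).
\]
Independence across units, \eqref{eq:Kbound} and \eqref{eq:sum} give
\[
E\sum_i\zeta_i^2\le2\sum_{i,j}\|K_{a_j}\hat v_i\|^2+2V|\omega|^2\le\frac{16\kappa^2R^2}{n_T}+2V\max_i\omega_i=o(V).
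\]
By the triangle inequality in $\mathbb R^N$, $\hat V^{1/2}$ differs from $[\sum_i(\xi_i+b_i)^2]^{1/2}$ by $o_p(V^{1/2})$. Hence $\hat V/(V+B)\xrightarrow{p}1$, and the statements about coverage follow because $B\ge0$. \qed

\end{document}
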